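# Maximal Safe Zones and Optimal Communication for Monitoring Least Squares Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A least squares model of distributed streams can be kept accurate by giving each node a convex *safe zone*, and recomputing the model only when local data leaves the zone. Gabel, Keren and Schuster found such a zone for the error in the regression coefficients. Their result leaves open how large the zone can be, and how much communication is needed.

We construct an explicit family of maximal safe zones. One member is the unique largest convex safe zone containing theirs. Another yields a monitor that is correct on all inputs and whose trade-off between accuracy and messages on Gaussian sliding windows is optimal up to universal constants. This holds for every covariance, noise level and number of nodes $k\ge2$, once the window length is a sufficiently large multiple of the dimension plus a logarithmic term. The matching lower bound covers all always-correct protocols, including those that know the distribution.

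**Keywords:** regression; distributed streams; safe zones; lower bounds

## 1. INTRODUCTION

When observations arrive at many nodes, a regression model computed from their union gradually becomes stale. A monitor must notice when the coefficients have moved by more than a threshold $\epsilon$, preferably without collecting the data.

The DILSQ algorithm of Gabel, Keren and Schuster [4] does so with a convex constraint that each node checks alone. Their main result is that the global error is at most $\epsilon$ while all nodes satisfy the constraint. The constraint comes from a Neumann series and triangle inequalities, and the loss in these steps is not quantified. We show that it can be severe: on ill-conditioned streams DILSQ may synchronize in every round, although an exponentially small message rate is achievable.

### Our Contribution

**Maximal zones (Theorem 1).** We give convex safe zones $\mathcal C_\nu$, for $\nu\ge0$, to which no point can be added. The zone $\mathcal C_0$ strictly contains the DILSQ zone, and contains every convex safe enlargement of it.

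**Optimal communication (Theorem 2).** Our monitor, MaxZone, chooses $\nu$ from the data. Consider $m$ Gaussian features with covariance $\Sigma$, noise variance $\sigma^2$, and windows of length $W$. The smallest threshold that can be maintained with about one message per node every $T$ rounds is, up to universal constants,

$$\epsilon^*(T)=\frac{\sigma\sqrt{n\,(\operatorname{tr}\Sigma^{-1}+L\|\Sigma^{-1}\|)}}{W}+\frac{\sigma\, n m\sqrt{\|\Sigma^{-1}\|}}{W^2},\tag{1}$$

where $n=\min\{T,W\}$ and $L=1+\ln(T/n)$. MaxZone attains this without knowing the distribution, and no always-correct protocol does better. The first term reflects the statistical fluctuation of a local model. The second arises because silent nodes cannot rule out an alignment between the noise at one node and the features at another.

## 2. RELATED WORK

The bit complexity of solving one distributed regression problem is studied in [8, 19]. Covariance matrices can be tracked continuously with additive error [9]. These results do not determine the cost of maintaining regression coefficients over sliding windows.

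The closest work is DILSQ [4]. We adopt its problem, its drift variables, its use of convexity and its measure of communication. It also shows, asymptotically and for isotropic data, that a window linear in $m$ controls one of the three terms of its constraint. Its communication is evaluated experimentally.

### 2.1 Distributed Monitoring

Geometric monitoring originates in [17]. Later methods derive local constraints from convex bounds [12] or automatic differentiation [18], share communication among several functions [13], or shorten messages [1]. Garofalakis and Samoladas [6] study maximality as a quality criterion for safe zones. Their functional geometric monitoring [16] tracks a sum of convex local functions with quantized counters, in the spirit of [2]. Our reporting rule is a simple form of that technique.

For non-monotone counters, communication bounds under random inputs appear in [3, 14]. To our knowledge, neither maximal safe zones nor matching distribution-dependent message bounds were known for least squares coefficients.

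Two further ingredients are classical. One locates a zero of a vector field inside a ball by checking that the field points outward on the boundary [15]. The other is the rectangle argument of communication complexity [11].

## 3. PROBLEM DEFINITION

In every round, each of $k$ nodes receives an observation $(x,y)\in\mathbb R^m\times\mathbb R$. Node $j$ holds $A^j=\sum xx^T$ and $c^j=\sum xy$, summed over its last $W$ observations. A hat denotes the average over nodes, so the global model is $\beta=\hat A^{-1}\hat c$. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

### 3.1 Monitors and Their Cost

After the observations of a round arrive, the nodes and a coordinator exchange messages in finitely many synchronous steps. The coordinator then outputs a vector. A message connects the coordinator with one node and may have any length. Each party's actions are measurable functions of its own observations, the messages it received, the clock and random coins.

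A monitor is *correct* if, for all inputs and coins, its output is within $\epsilon>0$ of $\beta$ whenever $\hat A$ is invertible. Windows are full at round $0$, when a free initial synchronization takes place. The *cost* over a horizon $H$ is the expected number of messages in rounds $1,\dots,H$, divided by $kH$. Forwarding every observation has cost $1$.

## 4. MONITORING DISTRIBUTED LEAST SQUARES WITH MAXIMAL ZONES

Our constraint asks that a preconditioned gradient of the squared loss point outward on the sphere of radius $\epsilon$ around the stored model. For each point of the sphere, this is a linear condition on the data.

### 4.1 Notation

The subscript $0$ marks values at the last synchronization (*sync*). Thus $\beta_0=\hat A_0^{-1}\hat c_0$, where $\hat A_0\succ0$. The drift of node $j$ is $(\Delta^j,\delta^j)=(A^j-A_0^j,\;c^j-c_0^j)$. For any drift $(\Delta,\delta)$, with $\Delta$ symmetric, put

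$$A=\hat A_0+\Delta,\qquad r=\delta-\Delta\beta_0 .$$

This is an invertible affine change of coordinates, and $A^{-1}(\hat c_0+\delta)-\beta_0=A^{-1}r$.

A drift is *unsafe* if $A$ is invertible and $\|A^{-1}r\|>\epsilon$. A *safe zone* is a set that contains the zero drift and no unsafe drift. The zone $\mathcal C_D$ of [4] is defined by

$$\epsilon\|\hat A_0^{-1}\Delta\|+\|\hat A_0^{-1}\delta\|+\|\hat A_0^{-1}\Delta\beta_0\|\le\epsilon .\tag{2}$$

### 4.2 Maximal Safe Zones

For $\nu\ge0$ let $P=\hat A_0^{-1}+\nu I$, and define

$$\psi_\nu(\Delta,\delta)=\max_{\|u\|=\epsilon}\frac{u^TP(r-\Delta u)}{\epsilon^2+\nu\,u^T\hat A_0u},\qquad \mathcal C_\nu=\{\psi_\nu\le1\}.\tag{3}$$

As a maximum of linear functions, $\psi_\nu$ is convex and positively homogeneous. The denominator equals $u^TP\hat A_0u$, so a drift lies in $\mathcal C_\nu$ exactly when

$$u^TP(Au-r)\ge0\quad\text{for all }\|u\|=\epsilon.\tag{4}$$

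**THEOREM 1.** *For every $\nu\ge0$:*

*(a) $\mathcal C_\nu$ is a convex safe zone.*

*(b) No convex safe zone strictly contains $\mathcal C_\nu$. Moreover, if $k\ge2$ and one node has a drift outside $\mathcal C_\nu$, then there are drifts in $\mathcal C_\nu$ for the other nodes that make the average unsafe.*

*(c) $\mathcal C_D\subsetneq\mathcal C_0$, and every convex safe zone containing $\mathcal C_D$ is a subset of $\mathcal C_0$.*

PROOF. (a) Suppose first that $\psi_\nu<1$, so that (4) is strict. Adding the inequalities for $u$ and $-u$ gives $u^TPAu>0$. Hence $A$ is invertible. Let $v=A^{-1}r$. If $\|v\|\ge\epsilon$, then $u=\epsilon v/\|v\|$ satisfies

$$u^TP(Au-r)=(1-\|v\|/\epsilon)\,u^TPAu\le0,$$

a contradiction. If $\psi_\nu=1$ and $A$ is invertible, apply this argument to $\theta(\Delta,\delta)$ and let $\theta\uparrow1$.

(b) We work in the coordinates $(A,r)$. For $\|u\|=\epsilon$ let $b_u=(P^{-1},P^{-1}u)$. This point lies in $\mathcal C_\nu$, because the left side of (4) at a test vector $u'$ equals $\epsilon^2-u'^Tu\ge0$.

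Let $(A,r)$ violate (4) at $u$. For small $\theta>0$, the model error at $(1-\theta)b_u+\theta(A,r)$ is

$$v_\theta=u+\theta\big((1-\theta)P^{-1}+\theta A\big)^{-1}(r-Au).$$

Therefore

$$\|v_\theta\|^2=\epsilon^2+2\theta\,u^TP(r-Au)+O(\theta^2)>\epsilon^2 .\tag{5}$$

So *every convex safe zone that contains all the points $b_u$ is a subset of $\mathcal C_\nu$*. This proves the first claim.

For the second, give the other nodes the point $t\,b_u$ with $t>0$, which satisfies (4). The average is a positive multiple of the combination above, with $\theta=1/(1+(k-1)t)$. Scaling does not change $A^{-1}r$, so the average is unsafe for large $t$.

(c) By Cauchy–Schwarz, $\epsilon\psi_0$ is at most the left side of (2), so $\mathcal C_D\subseteq\mathcal C_0$. The inclusion is strict, since $\mathcal C_D$ is bounded and (4) defines a nonzero cone. For $\nu=0$, the point $b_u$ is the drift $(0,\hat A_0u)$, which satisfies (2). The statement following (5) completes the proof. □

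### 4.3 The Monitoring Algorithm

Containing $\mathcal C_D$ turns out to be costly on ill-conditioned data (Section 5.3). MaxZone therefore uses another member of the family:

$$\nu=\frac{\operatorname{tr}\hat A_0^{-1}}{m}+\epsilon\sqrt{\frac{\|\hat A_0^{-1}\|}{\hat R_0}} .\tag{6}$$

Here $\hat R_0$ is the residual sum of squares $\sum(y-x^T\beta_0)^2$ at the sync, averaged over nodes. Computing it takes one extra scalar, $\sum y^2$, from each node. If $\hat R_0=0$, the second term of (6) is dropped. If $\hat A_0$ is singular, the coordinator syncs again in the next round.

**Algorithm 1.** Node $j$, in each round.

1. Update the window and the drift $(\Delta^j,\delta^j)$.
2. Compute $\ell=\min\{k,\lfloor2\psi_\nu(\Delta^j,\delta^j)\rfloor\}$.
3. If $\ell$ exceeds the stored level $\ell^j$, set $\ell^j\leftarrow\ell$ and report it.

**Algorithm 2.** Coordinator, in each round.

1. If $\sum_j\ell^j\ge k$, poll all nodes and distribute the new $\hat A_0,\beta_0,\nu$. All drifts and levels are reset to zero.
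2. Output $\beta_0$.

Testing whether $\psi_\nu<h$ means minimizing the quadratic $u^TP((h\hat A_0+\Delta)u-r)$ over a sphere. This reduces to one symmetric eigendecomposition and a scalar equation [5], which is comparable to evaluating the operator norm in (2). One test per round suffices unless the level rises. Messages contain $O(m^2)$ numbers, as in [4].

Call an interval $[s,t]$ between consecutive syncs a *phase*.

**LEMMA 1.** *MaxZone is correct. It sends at most $4k$ messages in a round, at most $5k$ per phase, and fewer than $k$ after the last sync.*

PROOF. In a round without a sync we have $\sum_j\ell^j<k$. No level is then capped, so $\psi_\nu(\Delta^j,\delta^j)<(\ell^j+1)/2$. By convexity the average drift has $\psi_\nu<1$, and Theorem 1(a) applies.

Each report raises $\sum_j\ell^j$, so fewer than $k$ reports precede the last round of a phase. That round has at most $k$ reports and $3k$ messages for the sync. □

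### 4.4 Infinite Window and Regularization

Theorem 1 does not depend on how drifts arise. It applies unchanged when observations never expire. It also covers ridge regression with penalty $\|\Gamma\beta\|^2$, after adding $\Gamma^T\Gamma/k$ to every $A^j$.

For infinite windows, [4, Eq. (8)] proposes the constraint $\|\hat A_0^{-1}\delta\|+\|\beta_0\|\le\epsilon$. That constraint is not safe. Take $\hat A_0=\operatorname{diag}(1,9)$, $\hat c_0=0$ and $\epsilon=1$, and give every node the observations $((3,9)^T,0)$ and $((0,1)^T,9)$. The constraint holds, yet $\beta-\beta_0=(-243,90)^T/181$ has norm above $1.4$. The zones $\mathcal C_\nu$ are valid replacements.

## 5. ANALYTIC EVALUATION

We analyze the fixed-model streams simulated in [4], now with arbitrary covariance. Observations are independent, with $x\sim N(0,\Sigma)$ and $y=x^T\beta^*+\sigma\eta$. Here $\Sigma\succ0$, $\sigma>0$, and $\eta\sim N(0,1)$ is independent of $x$.

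### 5.1 Optimal Communication

**THEOREM 2.** *There are universal constants $K,C>1$ with the following property. Let $k\ge2$, let $H\ge T\ge1$ be integers, and define $n,L,\epsilon^*(T)$ as in (1). Suppose $W\ge K(m+L)$. Then for all $\Sigma,\sigma,\beta^*$:*

*(a) If $\epsilon\ge K\epsilon^*(T)$, MaxZone has cost at most $C/T$.*

*(b) If $\epsilon\le\epsilon^*(T)/K$, every correct monitor has cost at least $1/(CT)$, even if it knows $\Sigma$, $\sigma$ and $\beta^*$.*

Appendix A collects the Gaussian estimates we need. Parts (a) and (b) are proved in Appendices B and C.

### 5.2 Effect of Threshold and Window Size

For strict thresholds, MaxZone is within a constant factor of the best monitor at the *same* threshold.

**COROLLARY 1.** *Let $k\ge2$, $H\ge W\ge K(m+1)$ and $\epsilon\le\epsilon^*(W)/K$. The cost of MaxZone and the optimal cost over all correct monitors are both $\Theta(\min\{1,\rho\})$, with universal constants, where*

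$$\rho=\frac{\sigma^2\operatorname{tr}\Sigma^{-1}}{\epsilon^2W^2}+\frac{\sigma m\sqrt{\|\Sigma^{-1}\|}}{\epsilon W^2}.$$

PROOF. Call the two terms $\rho_1,\rho_2$. For $T\le W$, the ratio $\epsilon^*(T)/\epsilon$ lies between $\sqrt{T\rho_1}+T\rho_2$ and $\sqrt{2T\rho_1}+T\rho_2$. It is therefore at most $1/K$ if $T\rho\le1/(8K^2)$, and at least $K$ if $T\rho\ge2K^2$.

For the lower bound, apply Theorem 2(b) with $T=\min\{W,\lceil2K^2/\rho\rceil\}$. For the upper bound take $T=\lfloor1/(8K^2\rho)\rfloor$, which is below $W$ by the assumption on $\epsilon$. Apply Theorem 2(a) if $T\ge1$, and Lemma 1 otherwise. □

The second term can dominate. Take $\Sigma=\operatorname{diag}(1,m,\dots,m)$, $\sigma=1$ and $\epsilon=m^{-1/2}$. A single node estimates $\beta^*$ with mean squared error $\operatorname{tr}\Sigma^{-1}/(W-m-1)$, which is below $\epsilon^2$ already for $W=O(m)$. However, $\rho$ has order $m^{3/2}/W^2$. Monitoring with a constant number of messages per node per window thus requires $W$ of order $m^{3/2}$.

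### 5.3 Comparison with DILSQ

**PROPOSITION 1.** *Fix $k,H,\sigma,\epsilon,\beta^*$ and $W>m\ge2$, and let $\Sigma=\operatorname{diag}(1,\dots,1,\lambda)$. With probability tending to $1$ as $\lambda\to\infty$, the following holds for all $0\le s<t\le H$: the average drift from round $s$ to round $t$ lies outside the zone $\mathcal C_0$ built at round $s$.*

PROOF. Adding (4) for $u$ and $-u$ shows that membership forces the symmetric part of $\hat A(s)^{-1}\hat A(t)$ to be positive semidefinite. Write $x=\Sigma^{1/2}\xi$, with the same standard Gaussian vectors $\xi$ for all $\lambda$. Then $\hat A(s)^{-1}\hat A(t)=\Sigma^{-1/2}B\,\Sigma^{1/2}$, where $B$ does not depend on $\lambda$.

Given the other observations, $B_{1m}$ is a nonconstant polynomial in one node's round-$t$ vector $\xi$. Hence $B_{1m}\ne0$ almost surely. The symmetric part has a fixed diagonal, while its $(1,m)$ entry is $(\lambda^{1/2}B_{1m}+\lambda^{-1/2}B_{m1})/2$. It is therefore indefinite for all large $\lambda$. There are finitely many pairs $s,t$. □

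On these streams DILSQ syncs in every round with high probability. By Theorem 1(c), so does any method that keeps the average drift in a convex safe enlargement of $\mathcal C_D$, however it shares slack among nodes.

In contrast, $\epsilon^*(T)$ does not increase with $\lambda\ge1$. For $\epsilon=\sigma$, Theorem 2(a) applies whenever $W\ge4K^2(m+L)$. If $W$ is a large multiple of $m$, we may take $H=T=e^{\Omega(W)}$, and MaxZone has cost $e^{-\Omega(W)}$ uniformly in $\lambda$.

## 6. CONCLUSIONS

The DILSQ zone has a unique largest convex safe extension. Shifting its preconditioner by a multiple of the identity gives another maximal zone, with which the trade-off between accuracy and messages on Gaussian streams is optimal up to constants.

Correctness and maximality hold for arbitrary data. The optimality of communication concerns stationary Gaussian streams, always-correct monitors, and messages rather than bits. Drifting distributions and monitors that may occasionally err are not covered by Theorem 2.

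# APPENDIX

## A. GAUSSIAN ESTIMATES

Below, $C$ and $\gamma$ are positive universal constants that may change between occurrences. The symbols $\lesssim$ and $\gtrsim$ hide such constants. None of them depends on $K$, which is chosen last. We write $|Y|_p=(\mathbb E|Y|^p)^{1/p}$, so that $\Pr(|Y|>e\,b)\le e^{-p}$ whenever $|Y|_p\le b$.

Multiplying $x$ by $a>0$, $y$ by $b>0$ and $\epsilon$ by $b/a$ changes neither the problem nor $\epsilon^*/\epsilon$. With the choice (6), it does not change $\psi_\nu$ either. We may thus assume $\sigma=\|\Sigma^{-1}\|=1$. Put $S=\Sigma^{-1/2}$ and $d=\|S\|_F^2\in[1,m]$. Then

$$\epsilon^*(T)=\epsilon_1+\epsilon_2,\qquad\epsilon_1=\frac{\sqrt{n(d+L)}}W,\qquad\epsilon_2=\frac{nm}{W^2}.$$

We have $L\le n$, since either $L=1$ or $n=W\ge KL$. Also $e^{-L}/n=1/(eT)$.

Each observation corresponds to a standard Gaussian vector $z=(\xi,\eta)\in\mathbb R^{m+1}$, where $\xi=Sx$. Let $G^j(t)=\frac1W\sum zz^T$, summed over the window of node $j$ at round $t$. Let $M^j$ be its leading $m\times m$ block, and let $g^j$ consist of the first $m$ entries of its last column. Then

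$$A^j=WS^{-1}M^jS^{-1},\qquad c^j=A^j\beta^*+WS^{-1}g^j,\qquad\beta=\beta^*+S\hat M^{-1}\hat g.\tag{7}$$

We use three standard facts.

* **(G1)** For fixed $B,Q$ and a standard Gaussian matrix $V$, we have $\mathbb E\|BVQ\|\le\|B\|_F\|Q\|+\|B\|\|Q\|_F$ [7].
* **(G2)** A $\Lambda$-Lipschitz function $f\ge0$ of a standard Gaussian vector satisfies $\Pr(f>\mathbb Ef+s\Lambda)\le e^{-s^2/2}$ for $s\ge0$ [10]. Hence $|f|_p\le\mathbb Ef+C\Lambda\sqrt p$.
* **(G3)** A nonzero centered Gaussian vector $V$ satisfies $\Pr(\|V\|^2\le\theta\,\mathbb E\|V\|^2)\le\sqrt{e\theta}$. To see this, normalize its covariance eigenvalues $\lambda_i$ to sum to $1$. Then $\mathbb Ee^{-\|V\|^2/(2\theta)}=\prod_i(1+\lambda_i/\theta)^{-1/2}\le\sqrt\theta$, and Markov's inequality applies.

**LEMMA 2.** *Let $z_1,\dots,z_h$ be independent standard Gaussian vectors, and let $E_l=\frac1W\sum_{i\le l}(z_iz_i^T-I)$. Let $Q_1,Q_2$ be fixed, with $\|Q_i\|\le1$, $\|Q_i\|_F^2\le d_i$ and $d_1\le d_2$. For $p\ge2$,*

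$$\Big|\max_{l\le h}\|Q_1E_lQ_2^T\|\Big|_p\lesssim\frac{\sqrt{(h+d_1+p)(d_2+p)}}W .$$

PROOF. Doob's inequality reduces the claim to $l=h$, at the price of a factor $2$. By Jensen's inequality, we may replace each $I$ by $z_i'z_i'^T$ for an independent copy $z_i'$. Now $zz^T-z'z'^T=ab^T+ba^T$, where $a,b=(z\pm z')/\sqrt2$ are independent standard Gaussian vectors.

It therefore suffices to bound $\|BVQ_2^T\|$, where $B=Q_1U^T$ and $U,V$ are independent standard Gaussian matrices with $h$ rows. Given $U$, (G1) and (G2) bound its $p$-norm by $\|B\|_F+C\sqrt{d_2+p}\,\|B\|$. The same facts give

$$\big|\|B\|_F\big|_p\le\sqrt{hd_1}+C\sqrt p,\qquad\big|\|B\|\big|_p\lesssim\sqrt{h+d_1+p}.$$

Combining these bounds proves the claim. □

## B. UPPER BOUND

Assume $\epsilon\ge K\epsilon^*(T)$. We bound $\psi_\nu$ by a norm that can be fixed independently of the samples entering and leaving the windows. We then count phases.

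Let $J=[\,I\;\,0\,]\in\mathbb R^{m\times(m+1)}$ and $\tau^2=d/m+\epsilon$. For $G\succ0$ with blocks $M,g$ as above, put $S_G=SM^{-1}J$ and $v_G=(-M^{-1}g,\,1)$. Define a norm on symmetric matrices by

$$N_G(D)=\max\Big\{\|D\|,\ \frac{\|S_GD\|}\tau,\ \frac{\tau\|Dv_G\|}\epsilon,\ \frac{\|S_GDv_G\|}\epsilon\Big\}.$$

**LEMMA 3.** *Let $\bar G^1,\dots,\bar G^k$ be symmetric matrices whose average $\bar G$ satisfies $\|\bar G-I\|\le1/4$. Every phase $[s,t]$ satisfies*

$$\frac1k\sum_jY_j\ge\frac1{108},\qquad\text{where } Y_j=\max_{s\le t'\le t}N_{\bar G}\big(G^j(t')-\bar G^j\big).$$

PROOF. Suppose not. Put $G=\hat G(s)$ and $F=G-\bar G$. Then $N_{\bar G}(F)\le1/4$, so $\|G-I\|\le1/2$.

*Bounding $\psi_\nu$.* We have $\hat R_0=Wv_G^TGv_G$, and the Schur complement $v_G^TGv_G$ lies in $[1/2,3/2]$. By (6) and (7),

$$\mu:=W\nu=\frac{\operatorname{tr}(SM^{-1}S)}m+\epsilon\sqrt{\frac{\|SM^{-1}S\|}{v_G^TGv_G}}\in\big[\tfrac23\tau^2,\,2\tau^2\big].$$

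Let $D=G^j(t')-G^j(s)$ and $w=S^{-1}u$. By (7), the drift of node $j$ satisfies $r-\Delta u=WS^{-1}JD(v_G-J^Tw)$. The ratio in (3) is therefore

$$\frac{(u^TS_G+\mu w^TJ)\,D\,(v_G-J^Tw)}{\epsilon^2+\mu\,w^TMw}\le N_G(D)\,\frac{\epsilon^2+3\epsilon\tau\|w\|+2\tau^2\|w\|^2}{\epsilon^2+\tau^2\|w\|^2/3}\le12N_G(D).$$

*Changing the norm.* Let $Q=J^TM^{-1}J$, so that $\|Q\|\le2$. Then

$$S_G=S_{\bar G}-S_{\bar G}FQ,\qquad v_G=v_{\bar G}-QFv_{\bar G}.$$

The first equality is the resolvent identity. The second holds because its right side has last coordinate $1$ and is annihilated by $JG$. Hence $\|S_G-S_{\bar G}\|\le\tau/2$ and $\|v_G-v_{\bar G}\|\le\epsilon/(2\tau)$. Expanding the four terms of the norm gives $N_G(D)\le\frac94N_{\bar G}(D)$.

Throughout the phase, node $j$ thus has $\psi_\nu\le27N_{\bar G}(D)\le54Y_j$. So $\sum_j\ell^j\le108\sum_jY_j<k$, and no sync occurs at $t$. This is a contradiction. □

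**LEMMA 4.** *Fix $\bar G$ with $\|\bar G-I\|\le1/4$. Let $i\ge0$ be an integer with $2^i\le n$, let $h\le n2^{-i}$, and put $p=2(L+i)$. The sums of Lemma 2 satisfy*

$$\Big|\max_{l\le h}N_{\bar G}(E_l)\Big|_p\lesssim K^{-1/2}.$$

PROOF. For $b\ge1$ we have $h(b+p)\le2h(1+i)(b+L)\le2n(b+L)$. Since $L,i\le n$ and $i^2\le2n$, we also have $p(b+p)\le4nb+8L^2+8i^2\lesssim n(b+L)$. Thus $(h+p)(b+p)\lesssim n(b+L)$. Using $nL/W^2\le\sqrt{nL}/W$ and $p\le4W$, we obtain

$$\frac{(h+p)(d+p)}{W^2}\lesssim\frac{\epsilon^2}{K^2},\qquad\frac{(h+p)(m+p)}{W^2}\lesssim\frac{\min\{1,\epsilon\}}K,\qquad\frac{m(m+p)}{W^2}\lesssim\frac1K.\tag{8}$$

Next, $\|S_{\bar G}\|\le2$, $\|S_{\bar G}\|_F\le2\sqrt d$ and $\|v_{\bar G}\|\le2$. Apply Lemma 2 to the four terms of $N_{\bar G}$, transposing the last two. Up to constants, their squared $p$-norms are at most

$$\frac{(h+m+p)(m+p)}{W^2},\quad\frac{(h+d+p)(m+p)}{\tau^2W^2},\quad\frac{\tau^2(h+p)(m+p)}{\epsilon^2W^2},\quad\frac{(h+p)(d+p)}{\epsilon^2W^2}.$$

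Each is $O(1/K)$ by (8). For the second, use $\tau^2\ge\epsilon$ and $\tau^2\ge d/m$. For the third, use $\tau^2(m+p)\le(d+p)+\epsilon(m+p)$. □

**Proof of Theorem 2(a).** Divide the rounds, starting at $0$, into blocks whose length is the largest power of two not exceeding $n$. At most $3H/n$ blocks meet $[0,H]$. We show that the expected number of phases is $O(e^{-L})$ per block.

*Phases inside a block.* Assign each such phase to the smallest dyadic subinterval containing it. The phase contains both middle rounds of that interval, so no interval is assigned two phases.

Fix a dyadic interval of depth $i$, and let $p=2(L+i)$. Call a sample a *core* sample if it stays in its window throughout the interval. Put $\bar G^j=I+\frac1W\sum(zz^T-I)$, summed over the core samples of node $j$. By Lemma 2,

$$\big|\|\bar G-I\|\big|_p\lesssim\sqrt{(m+p)/W}.$$

Since $p\le2L+2\log_2W$ and $W\ge K(m+L)$, the left side is at most $1/(4e)$ for large $K$. So $\|\bar G-I\|\le1/4$ except with probability $e^{-p}$.

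Condition on a core with this property. During the interval, $G^j(t)-\bar G^j$ is the sum of two partial sums as in Lemma 2. One runs forward over incoming samples, and the other runs backward over outgoing samples. Each has at most $n2^{-i}$ terms, and both are independent of the core. By Lemma 4 and Minkowski's inequality,

$$\Big|\frac1k\sum_j\max_tN_{\bar G}\big(G^j(t)-\bar G^j\big)\Big|_p\le CK^{-1/2}<\frac1{108e}.$$

By Lemma 3, the interval contains a phase with probability at most $2e^{-p}$ in total. Summing over the block gives $\sum_i2^{i+1}e^{-2L-2i}\lesssim e^{-L}$.

*Phases crossing a block boundary.* Each boundary is crossed by at most one phase. This suffices when $T\le W$, since then $L=1$.

Let $T>W$, so that $n=W$, and put $p=2L$. For a block $\mathcal B$ let $Y_{j,\mathcal B}=\max_{t\in\mathcal B}N_I(G^j(t)-I)$. Split each window at the first round of $\mathcal B$ into two partial sums of at most $W$ terms. Lemma 4 with $i=0$ then gives $\mathbb E(108Y_{j,\mathcal B})^p\le e^{-p}$ for large $K$.

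By Lemma 3 with $\bar G^j=I$ and Jensen's inequality, every phase satisfies

$$1\le\frac1k\sum_j\ \sum_{\mathcal B\text{ meeting the phase}}(108Y_{j,\mathcal B})^p .$$

A block meets at most two crossing phases. Summing over these phases and taking expectations gives at most $2e^{-p}$ per block.

The expected number of phases is thus $O(e^{-L}H/n)=O(H/T)$. By Lemma 1, the cost is $O(1/T+1/H)=O(1/T)$. □

## C. LOWER BOUND

Fix a correct monitor and a block of $n$ consecutive rounds. Let $\alpha=\gamma_0e^{-L}$, for a sufficiently small universal constant $\gamma_0$. We prove the following.

**Claim.** *If the expected number of messages in the block is at most $\alpha k$, then $\epsilon\gtrsim\epsilon_1+\epsilon_2$.*

For large $K$, this conclusion contradicts $\epsilon\le\epsilon^*(T)/K$. The horizon contains at least $H/(2n)$ disjoint blocks, so the cost is at least $\alpha/(2n)\gtrsim1/T$. This is Theorem 2(b).

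### C.1 Silent Nodes

The input of a node during the block is a pair $(\Xi,\eta)\in\mathbb R^{n\times m}\times\mathbb R^n$ of whitened features and noise. Put $E(\Xi)=(\Xi^T\Xi-nI)/W$ and $\kappa=\sqrt{m/W}\le K^{-1/2}$. At the end of the block,

$$\hat M=I+E_{\rm old}+\frac1k\sum_jE(\Xi_j),$$

where $E_{\rm old}$ is the centered contribution of earlier samples still in the windows.

Given the coins and all earlier samples, let $Z_j$ be the set of inputs on which node $j$ sends nothing during the block, provided it receives nothing. Let $q_j$ be the Gaussian measure of the complement of $Z_j$. A node whose input is outside $Z_j$ takes part in a message, so $\mathbb E\sum_jq_j\le\alpha k$.

By Lemma 2 and three applications of Markov's inequality, there is a run with at most $4\alpha k$ messages in the block, with $\sum_jq_j\le4\alpha k$, and with

$$\|E_{\rm old}\|+\frac1k\sum_j\|E(\Xi_j)\|\lesssim\kappa .$$

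Fix this run. Let $\mathcal U$ be the set of nodes that take part in no message of the block and have $q_j\le32\alpha$. For small $\gamma_0$ we have $|\mathcal U|\ge3k/4$, and in particular $|\mathcal U|\ge2$.

Replace the input of each $j\in\mathcal U$ by any member of $Z_j$. By induction over the communication steps, all messages remain the same. Hence so does the final output.

Define

$$\bar M=I+E_{\rm old}+\frac1k\sum_{j\notin\mathcal U}E(\Xi_j),\qquad\bar S=S\bar M^{-1},\qquad a=\bar M^{-1}f,$$

where $f$ is a unit vector with $Sf=f$. These objects are now fixed. Since $\|\bar M-I\|\lesssim\kappa$, the quantities $\|a\|$, $\|\bar S\|$ and $\|\bar S\|_F/\sqrt d$ all lie in $[1/2,2]$.

Call $\Xi$ *regular* if $\|\Xi\|_F\le C_1\sqrt{nm}$, $\|\Xi\|\le C_1\sqrt{n+m}$, and

$$\|E(\Xi)\|\le C_1\kappa,\qquad\|E(\Xi)a\|\le\frac{C_1\sqrt{nm}}W,\qquad\|\bar SE(\Xi)\|\le\frac{C_1\sqrt{(n+d)m}}W.\tag{9}$$

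By (G1), Lemma 2 with $p=2$ and Markov's inequality, a standard Gaussian $\Xi$ is regular with probability at least $0.99$, for a universal $C_1$.

Say that $j\in\mathcal U$ *accepts* $(\Xi,\eta)$ if both $(\Xi,\eta)$ and $(\Xi,-\eta)$ lie in $Z_j$. It rejects a standard Gaussian input with probability at most $64\alpha$. In particular it accepts some input with regular $\Xi$. Fix one such input as its *default*.

Suppose every node in $\mathcal U$ is given an accepted input with regular features. Then $F=\frac1k\sum_{j\in\mathcal U}E(\Xi_j)$ obeys the bounds (9). The global matrix $M=\bar M+F$ is invertible, with $\|M^{-1}-I\|\lesssim\kappa$.

Suppose also that the nodes of a set $\mathcal A\subseteq\mathcal U$ all hold $(\Xi,\eta)$, and put $g=\frac{|\mathcal A|}{kW}\Xi^T\eta$. By (7), negating their noise moves $\beta$ by $-2SM^{-1}g$. The output does not change, so correctness gives

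$$\epsilon\ge\|SM^{-1}g\|=\|\bar Sg-\bar SFM^{-1}g\|.\tag{10}$$

We apply (10) to two choices of inputs.

### C.2 The Interaction Term

Let $m\ge2$. Split $\mathcal U$ into sets $\mathcal U_1,\mathcal U_2$, each of size at least $k/4$. Put $a_1=a/\|a\|$ and $\Pi=I-a_1a_1^T$. Draw independent standard Gaussian $\Xi,\eta,\eta'$, and set

$$\Xi_\pm=\Xi\Pi\pm\eta a_1^T .$$

Each $\Xi_\pm$ is a standard Gaussian matrix independent of $\eta'$. Its feature in direction $a_1$ is $\pm\eta$. Consider the following events.

* The matrices $\Xi,\Xi_+,\Xi_-$ are regular. This has probability at least $0.97$.
* We have $\gamma nm\le\|\Pi\Xi^T\eta\|^2\le\|\Xi^T\eta\|^2\le Cnm$. For suitable constants this has probability at least $0.9$. The upper bound is Markov's inequality. The lower bound is (G3), applied first to $\eta$ and then conditionally to $\Pi\Xi^T\eta$.
* The set $\mathcal A_1\subseteq\mathcal U_1$ of nodes accepting $(\Xi,\eta)$ contains at least half of $\mathcal U_1$. This fails with probability at most $128\alpha$.
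* The set $\mathcal A_2\subseteq\mathcal U_2$ of nodes accepting both $(\Xi_+,\eta')$ and $(\Xi_-,\eta')$ contains at least half of $\mathcal U_2$. This fails with probability at most $256\alpha$.

Fix an outcome in all four events. Build two configurations, one for each sign: $\mathcal A_1$ holds $(\Xi,\eta)$, $\mathcal A_2$ holds $(\Xi_\pm,\eta')$, and the other nodes of $\mathcal U$ hold their defaults. Denote the resulting matrices by $F_\pm$ and $M_\pm$. With $\mathcal A=\mathcal A_1$, the vector $g$ is the same in both, and $\|g\|\lesssim\sqrt{nm}/W$.

Since $\Xi_\pm^T\Xi_\pm a_1=\pm\Pi\Xi^T\eta+\|\eta\|^2a_1$, we have

$$\big((F_+-F_-)a\big)^Tg=2\|a\|\,\frac{|\mathcal A_1||\mathcal A_2|}{k^2W^2}\,\|\Pi\Xi^T\eta\|^2\ge\gamma\epsilon_2 .$$

Projecting the vector in (10) on $f$ gives $|a^Tg-(F_\pm a)^TM_\pm^{-1}g|\le\epsilon$. Subtracting the two expressions and using (9),

$$2\epsilon\ge\gamma\epsilon_2-\sum_\pm\|F_\pm a\|\,\|M_\pm^{-1}-I\|\,\|g\|\ge(\gamma-C\kappa)\epsilon_2 .$$

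So $\epsilon_2\lesssim\epsilon$ for large $K$. When $m=1$ we have $\epsilon_2\le\kappa\epsilon_1$ directly. In all cases,

$$\epsilon_2\le C\epsilon+\kappa\epsilon_1.\tag{11}$$

### C.3 The Fluctuation Term

Let $\mathcal G$ be the set of inputs with regular $\Xi$ and

$$\|\bar S\Xi^T\eta\|\ge\gamma\sqrt{n(d+L)},\qquad\|\Xi^T\eta\|\le C\sqrt{n(m+L)}.\tag{12}$$

We first show that, for suitable constants in (12), $\Pr(\mathcal G)\ge\gamma_1e^{-L}$ with $\gamma_1$ universal and independent of $\gamma_0$.

Put $B=\bar S\Xi^T$. By (G3), with probability at least $1/2$ the matrix $\Xi$ is regular, $\|B\|_F\gtrsim\sqrt{nd}$, and $\|B\|\ge\|\Xi a\|\gtrsim\sqrt n$. Condition on such a $\Xi$.

If $d\ge L$, then (G3) gives the first inequality of (12) with probability at least $1/2$. If $d<L$, project on a top singular direction of $B$. The inequality then holds with probability at least $\Pr(|N(0,1)|\ge\sqrt L)\gtrsim e^{-L}$.

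By (G2), $\|\Xi^T\eta\|\le\|\Xi\|_F+s\|\Xi\|$ except with probability $e^{-s^2/2}$. Take $s=C\sqrt L$, with $C$ so large that this is at most half the preceding probability. Regularity and $L\le n$ then give the second inequality of (12). This proves the bound on $\Pr(\mathcal G)$.

More than half of $\mathcal U$ rejects a Gaussian input with probability at most $128\alpha$. Choose $\gamma_0<\gamma_1/128$. Then some input in $\mathcal G$ is accepted by a set $\mathcal A$ containing at least half of $\mathcal U$. Give it to those nodes, and give the rest of $\mathcal U$ their defaults. By (9), (10) and (12),

$$\epsilon\ge\gamma\epsilon_1-C\,\frac{\sqrt{(n+d)\,m\,n\,(m+L)}}{W^2}.$$

The square root is at most $nm+\sqrt{nL}\sqrt{nm}+\sqrt{nd}\sqrt{m(m+L)}$. Since $n\le W$ and $m+L\le W$, the fraction is at most $\epsilon_2+2\kappa\epsilon_1$. Hence

$$\epsilon\ge(\gamma-C\kappa)\epsilon_1-C\epsilon_2 .$$

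Substituting (11) and taking $K$ large gives $\epsilon_1\lesssim\epsilon$. Then (11) gives $\epsilon_2\lesssim\epsilon$. This proves the Claim, and with it Theorem 2(b). □
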